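# Public Data and the Curse of Dimensionality in Private Sparse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) estimation of a $d\times d$ covariance matrix with $k$-sparse rows, to operator norm error $\alpha$, from $n$ private and $m$ public samples. Without public data, privacy is known to cost $\widetilde\Theta(k\sqrt d/(\alpha\epsilon))$ samples, although $O(k^2\log(d)/\alpha^2)$ samples suffice non-privately. We determine how far public data can lower this cost.

For $\log d\lesssim k\le\sqrt d$ and $m\lesssim k^2/\alpha^2$, the optimal number of private samples is
$$\widetilde\Theta\left(\frac{k^2}{\alpha^2}+\frac{k\sqrt d}{\alpha\epsilon}\min\left\{1,\sqrt{\frac{k}{m\alpha^2}}\right\}\right).$$
A public sample that is too small to solve the problem therefore saves a polynomial factor, which can be as large as $\sqrt k$. However, it cannot remove the dimension dependence. For $k\le d^{0.49}$, we show that $d^{1/2-o(1)}$ private samples remain necessary until $m$ is within a constant factor of sufficing alone. The same obstruction holds for PCA, which answers a question of Kumar, Pandey, Sarkar and Tian even in the presence of public data.

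## 1 Introduction

Sparsity makes covariance estimation possible when the dimension $d$ far exceeds the sample size. If each row of the covariance has at most $k$ nonzero entries, thresholding achieves constant operator norm error from $O(k^2\log d)$ samples [BL08]. Kumar, Pandey, Sarkar and Tian [KPST26] showed that differential privacy destroys this guarantee: about $k\sqrt d$ samples become necessary. Zhang [Zha26] then gave a matching algorithm, so any further progress needs another resource or another assumption.

The usual extra resource is a small public sample, and there is reason to expect it to help here. The hard instance of [KPST26] is block diagonal with known blocks, so $O(k)$ public samples estimate it accurately. The larger non-private cost $k^2$ is the price of an unknown support. One might hope to find the support with private data, estimate the values with public data, and avoid $\mathrm{poly}(d)$ samples of either kind. On the other hand, for Gaussian mean estimation and linear regression, combining the two sources is no better than using the public data alone or treating all data as private [STU25]. This leaves two questions.

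> *How much public data is needed to remove the curse of dimensionality?*
>
> *Below that amount, does public data help at all?*

### 1.1 Our results

We answer both questions in the model of [KPST26], extended with public samples. A matrix is *$k$-RCS* if each row and column has at most $k$ nonzero entries. A distribution is *$\sigma$-sub-Gaussian* if $\mathbb E\exp(v^\top x)\le\exp(\sigma^2\|v\|_2^2/2)$ for all $v$.

**Model 1 (Sparse covariance with public data).** We observe private samples $X=(x_1,\dots,x_n)$ and public samples $Y=(y_1,\dots,y_m)$. All are i.i.d. from a $\sigma$-sub-Gaussian distribution on $\mathbb R^d$ with unknown $k$-RCS covariance $\Sigma$. An algorithm is $(\epsilon,\delta)$-DP if it is $(\epsilon,\delta)$-DP in $X$ for every fixed $Y$.

**Problem 1 (Covariance estimation).** Return an $(\epsilon,\delta)$-DP matrix $\widehat\Sigma$ such that $\|\widehat\Sigma-\Sigma\|\le\alpha\sigma^2$ with probability $1-\beta$.

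**Problem 2 (PCA).** Given that $\lambda_2(\Sigma)\le(1-\gamma)\lambda_1(\Sigma)$, return an $(\epsilon,\delta)$-DP unit vector $\hat v$ such that $\sin^2\angle(\hat v,v_1(\Sigma))\le\Delta$ with probability $1-\beta$.

**Covariance estimation.** The trade-off is governed by
$$r_m:=\min\left\{k,\ 1+\frac{k^2}{m\alpha^2}\right\},\qquad r_0:=k .$$
Our main lower bound (Theorem 2) states that, for $k\gtrsim\log d$,
$$n\gtrsim\frac{\sqrt{dk\,r_m}}{\alpha\epsilon}\exp\left(-\frac{Cm\alpha^2}{k^2}\right)\qquad\text{whenever}\quad m\le\frac{ck^2}{\alpha^2}\log\left(1+\frac d{k^2}\right).$$
For $k\le d^{0.49}$ and $m=o(k^2\log(d)/\alpha^2)$, this is at least $d^{1/2-o(1)}$. Since $O(k^2\log(d)/\alpha^2)$ public samples suffice alone, this settles the first question up to a constant factor. At $m=0$, it also removes a logarithmic loss and a restriction on $\alpha$ from [KPST26, Theorem 2].

Theorem 1 gives a matching algorithm, so the answer to the second question is yes. For example, take $k=d^{1/4}$ and ignore logarithms. Public data alone needs $d^{1/2}$ samples and private data alone needs $d^{3/4}$. With $d^{3/8}$ public samples, the optimal number of private samples is $d^{11/16}$.

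*Table 1: Private samples for Problem 1, with $\log d\lesssim k\le\sqrt d$, constant $\alpha,\beta,\epsilon$, and logarithmic factors suppressed.*

| Public samples | Our upper and lower bounds | Prior upper bound | Prior lower bound |
|---|---|---|---|
| $m\le k$ | $k^2+k\sqrt d$ | $k^2+k\sqrt d$ [Zha26] | $k^2+k\sqrt d$ [KPST26] |
| $k\le m\le ck^2$ | $k^2+\sqrt{dk^3/m}$ | $k^2+k\sqrt d$ [Zha26] | $k^2$ [CZ12] |

*The bound of [KPST26] is for $m=0$.*

The same proofs give a new tight rate without public data (Corollary 2). If the absolute row sums of $\Sigma$ are $O(\sigma^2)$, as for diagonally dominant matrices, then at constant $\alpha$ the cost of privacy falls from $k\sqrt d/\epsilon$ to $\sqrt{dk}/\epsilon$.

**PCA.** The PCA lower bounds for $k$-RCS matrices in [KPST26] require either pure DP or $\sigma^2/\lambda_1\approx d$. That paper asks whether approximate DP allows $\mathrm{poly}(k,\log d)$ samples when $\sigma^2\approx\lambda_1$. Theorem 3 shows that $\Omega(\sqrt{dk}/(\gamma\epsilon))$ private samples are necessary for well-conditioned Gaussians. For $k\le\sqrt d$, this holds even with $ck^2/\gamma^2$ public samples.

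We do not determine the logarithmic factors, or the exact exponent of $d$ when $m=\Theta(k^2\log(d)/\alpha^2)$.

### 1.2 Related work

**Estimation with public data.** Public samples can make otherwise impossible private learning and query release feasible [ABM19, BCM+20], and can remove range assumptions in Gaussian estimation [BKS22]. Fingerprinting lower bounds with public data appear in [BCM+20, UMB+24, STU25]. They bound the public contribution by the variance of its score. Applied to the nonzero entries of $\Sigma$, that method would remain valid if the support were revealed, so it cannot go beyond $m=\widetilde O(k/\alpha^2)$.

**Lower bound techniques.** We use fingerprinting [BUV14] in its integration-by-parts and score forms [DSS+15, CWZ23], which [Nar24, PH24] developed for covariance matrices. Averaging Gaussian likelihood ratios over a hidden support is the idea behind the non-private bound of [CZ12]. Our new step is a decomposition that lets both arguments act on one instance: privacy controls the nonzero entries, while the public data is charged only at the zero entries.

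**Algorithmic techniques.** Our private subroutine uses propose-test-release [DL09], a ladder of outlier thresholds as in [BHS23], and soft weights as in [TCK+22, KPST26]. The outer loop combines the Frank–Wolfe method with noisy power iteration [HP14] and the randomly sketched gradients used in semidefinite programming [AK07]. It differs from the threshold tests of [Zha26], whose rate it recovers at $m=0$.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ for the operator, Frobenius and Schatten norms, and $\circ$ for the entrywise product. Let $\|M\|_{\max}=\max_{ij}|M_{ij}|$ and $\|M\|_{\rm row}=\max_i\sum_j|M_{ij}|$. If $M$ is symmetric, both $M$ and its entrywise absolute value have operator norm at most $\|M\|_{\rm row}$.

A *Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries. The letters $c,C$ denote small and large universal constants that may change between occurrences. The notation $\widetilde O$ hides polylogarithmic factors in $d,1/\alpha,1/\beta,1/\epsilon,1/\delta$. Throughout, $d\ge2$ and $\epsilon\le1$.

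**Concentration.**

**Fact 1** (see [Wai19, Chapters 2 and 6]).

1. Let $S$ be the empirical second moment of $N\ge\log(2d/\beta)$ samples from a 1-sub-Gaussian distribution with covariance $\Sigma$. With probability $1-\beta$, $\|S-\Sigma\|_{\max}\le C\sqrt{\log(2d/\beta)/N}$.
2. Let $Z$ be a $d\times r$ Gaussian matrix with $r\ge\log(2/\beta)$, and fix $v,w$. With probability $1-\beta$, $|v^\top(ZZ^\top/r-I)w|\le C\sqrt{\log(2/\beta)/r}\,\|v\|_2\|w\|_2$.
3. For fixed $P$, with probability $1-\exp(-r/2)$, $\|PZ\|_F\le2\sqrt r\|P\|_F$.

**Fact 2** ([BvH16, Corollary 3.12 and Remark 3.13]). Let a $D\times D$ matrix have independent centered entries, bounded by $b$ and with variances at most $v$. With probability $1-\beta$, its norm is at most $C(\sqrt{vD}+b\sqrt{\log(2D/\beta)})$.

**Differential privacy.** Datasets are neighbors if they differ by replacing one sample. An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two neighbors satisfy $P(E)\le\exp(\epsilon)P'(E)+\delta$ for all events $E$.

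**Fact 3** (see [KPST26, Facts 2 and 3]). Adding i.i.d. Gaussian noise of standard deviation $2s\sqrt{\log(2/\delta)}/\epsilon$ to a statistic of $\ell_2$ sensitivity $s$ is $(\epsilon,\delta)$-DP. So is adding, to a 1-sensitive scalar, a Laplace variable of scale $1/\epsilon$ conditioned to have magnitude at most $\log(4/\delta)/\epsilon$.

**Fact 4** ([KPST26, Lemma 19]). If $P,P'$ are the output laws of an $(\epsilon,\delta)$-DP algorithm on two neighbors, then every square-integrable $f$ satisfies
$$|\mathbb E_Pf-\mathbb E_{P'}f|\le2\epsilon\,\mathbb E_{P'}|f|+2\sqrt{\delta\,(\mathbb E_Pf^2+\mathbb E_{P'}f^2)}.$$

## 3 Estimation with Public Data: Algorithms

In this section we prove Theorem 1. We rescale so that $\sigma=1$, which gives $\|\Sigma\|\le1$.

Thresholding the public sample locates $\Sigma$ to within $L\approx k/\sqrt m$ in $\|\cdot\|_{\rm row}$. Algorithm 2 then learns $\Sigma$ from noisy products $\Sigma V$ in which $V$ has only $r\approx L^2/\alpha^2$ columns. Algorithm 1 releases each product using about $\sqrt{dkr}/(\alpha\epsilon)$ samples, without releasing the support of $\Sigma$.

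Algorithm 1 takes $N$ samples, a matrix $V\in\mathbb R^{d\times r}$ with $\|V\|_F=1$, a clipping level $\rho$, and a threshold $\tau\le1$. Let $\eta$ be the smooth threshold function with $\eta(0)=0$ and $\eta'(z)=\min\{1,(|z|/\tau-1)_+\}$, applied entrywise. It vanishes on $[-\tau,\tau]$ and satisfies $|\eta(z)-z|\le3\tau/2$. Define the *influence* of $x$ at a matrix $A$ by
$$\psi_A(x):=\|(\eta'(A)\circ xx^\top)V\|_F .$$
We set
$$T=\left\lceil\frac5\epsilon\log\frac8\delta\right\rceil,\qquad\mu=\frac{2\rho^2}N,\qquad\Lambda=2\rho^2\sqrt k,\qquad\nu=\frac{48\Lambda\sqrt{\log(4/\delta)}}{N\epsilon},$$
and assume that $N$ is large enough that
$$8\sqrt k\,T\mu\le\tau.\tag{1}$$

**Algorithm 1:** $\mathsf{PrivProduct}(x_1,\dots,x_N;V)$

1. Clip all coordinates to $[-\rho,\rho]$, and let $S=\frac1N\sum_tx_tx_t^\top$.
2. Let $g$ be the least $j\in\{0,\dots,T-1\}$ satisfying both conditions below, or $T$ if there is none.
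   - Each row of $S$ has at most $k$ entries of magnitude above $\tau/4+j\mu$.
   - At most $j$ samples have $\psi_S(x_t)>(1+j/T)\Lambda$.
3. Let $b=\frac2\epsilon\log\frac8\delta$. Add to $g$ a Laplace variable of scale $2/\epsilon$ conditioned on $[-b,b]$. If the result exceeds $b$, return $\perp$.
4. Let $w_t=\min\{1,(3-\psi_S(x_t)/\Lambda)_+\}$ and $\bar S=\frac1N\sum_tw_tx_tx_t^\top$.
5. Return $\eta(\bar S)V+\nu Z$, where $Z$ is a Gaussian matrix.

On typical data, Algorithm 1 implements the following oracle.

**Definition 1.** A *$(\xi,\nu)$-oracle* answers its $j$-th query $V\in\mathbb R^{d\times r}$ with $\Sigma_jV+\nu\|V\|_FZ_j$. The $\Sigma_j$ are fixed symmetric matrices with $\|\Sigma_j-\Sigma\|\le\xi$, and the $Z_j$ are fresh Gaussian matrices.

Let $q=\lceil\log_2d\rceil$. Then $d^{1/(2q)}\le\sqrt2$, so $\|M\|\le\|M\|_{S_{2q}}\le\sqrt2\|M\|$.

**Algorithm 2:** $\mathsf{Refine}(\mathcal K)$, for a compact convex set $\mathcal K$ of symmetric matrices

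Start from any $M\in\mathcal K$. Repeat the following $12000q$ times, then return $M$.

1. Draw a $d\times r$ Gaussian matrix $V_0$. For $j=1,\dots,q$, let $V_j=\mathsf{Oracle}(V_{j-1})-MV_{j-1}$.
2. Let $G=V_qV_{q-1}^\top/r$, and let $M^+$ maximize $\langle G,\cdot\rangle$ over $\mathcal K$.
3. Replace $M$ by $M+s(M^+-M)$, where $s=1/(1152q)$.

### 3.1 Privacy analysis

We first show that influences change slowly near a sparse matrix.

**Lemma 1.** Suppose each row of $S$ has at most $k$ entries of magnitude above $\tau/2$. If $A,A'$ are symmetric and within $\tau/2$ of $S$ in $\|\cdot\|_{\max}$, and $\|x\|_\infty\le\rho$, then
$$|\psi_A(x)-\psi_{A'}(x)|\le\frac{\Lambda}{16T\mu}\|A-A'\|_{\max}.$$

*Proof.* Both $\eta'(A)$ and $\eta'(A')$ vanish wherever $|S_{ij}|\le\tau/2$. Hence $(\eta'(A)-\eta'(A'))\circ xx^\top$ is $k$-RCS, with entries at most $\rho^2\|A-A'\|_{\max}/\tau$ in magnitude. Its operator norm is at most $k$ times this quantity, and (1) gives the claim. ∎

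**Lemma 2.** Algorithm 1 is $(\epsilon,\delta)$-DP for every $V$.

*Proof.* Primes denote a neighboring run, so $\|S-S'\|_{\max}\le\mu$. If $g<T$, then Lemma 1 applies to $S$ by (1), and each influence changes by at most $\Lambda/(16T)$. Thus $g'\le g+1$, which is also trivially true when $g=T$. By symmetry $g$ is 1-sensitive, so Step 3 is $(\epsilon/2,\delta/2)$-DP.

Suppose $g=T$. Since $T>2b$, this run always returns $\perp$. The other run then does so with probability at least $1-\delta/2$, which suffices. The case $g'=T$ is the same.

Now suppose $g,g'<T$. In each run fewer than $T$ weights are below 1, so $\|\bar S-S\|_{\max}$ and $\|\bar S'-S'\|_{\max}$ are at most $T\mu/2$. Every matrix $A_z=z\bar S+(1-z)\bar S'$ with $z\in[0,1]$ is therefore within $T\mu$ of both $S$ and $S'$. By Lemma 1, a sample with positive weight in either run has $\psi_{A_z}(x)\le4\Lambda$.

Write $N(\bar S-\bar S')=\sum_x\kappa_xxx^\top$, summing over these samples. The two exchanged samples have $|\kappa_x|\le1$. At most $2T$ common samples have $\kappa_x\ne0$, and each of them has $|\kappa_x|\le1/(16T)$. So $\sum_x|\kappa_x|\le3$, and
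$$\|(\eta(\bar S)-\eta(\bar S'))V\|_F\le\frac1N\int_0^1\sum_x|\kappa_x|\,\psi_{A_z}(x)\,dz\le\frac{12\Lambda}N .$$
By Fact 3, Step 5 costs a further $(\epsilon/2,\delta/2)$. ∎

### 3.2 Utility analysis

**Lemma 3.** Fix $V$ and $\beta'\le1/2$. Let $\rho^2=2\log(12Ndr/\beta')$ and $N\ge C\log(d/\beta')/\tau^2$. With probability $1-\beta'$ over samples from Model 1, Algorithm 1 returns $\eta(S)V+\nu Z$, and $\|\eta(S)-\Sigma\|\le2k\tau$.

*Proof.* Work with the unclipped samples. Let $S^{t}=S-x_tx_t^\top/N$ and $W^t=\eta'(S^t)$, which are independent of $x_t$. By Fact 1 and sub-Gaussian tails, with probability $1-\beta'$ no coordinate exceeds $\rho$ in magnitude, $\|S-\Sigma\|_{\max}\le\tau/4$, and
$$\Big(\sum_jW^t_{ij}V_{jl}x_{t,j}\Big)^2\le\rho^2\sum_j(W^t_{ij}V_{jl})^2\qquad\text{for all }t,i,l .$$
On this event $W^t$ has entries in $[0,1]$ and vanishes off the support of $\Sigma$. Multiplying by $x_{t,i}^2$ and summing over $i,l$ gives $\psi_{S^t}(x_t)\le\rho^2\sqrt k=\Lambda/2$. Lemma 1 then gives $\psi_S(x_t)\le\Lambda$. So $g=0$, the test passes, and all weights equal 1.

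Finally, $\eta(S)-\Sigma$ vanishes off the support of $\Sigma$ and has entries at most $2\tau$ in magnitude. ∎

We turn to Algorithm 2. Assume that $\mathcal K$ contains $\Sigma$ and has diameter at most $2a$ in $\|\cdot\|$ and at most $2L$ in $\|\cdot\|_{\rm row}$. Assume also that
$$r\ge C\left(1+\frac{L^2}{a^2}\right)\log\frac d{\beta'},\qquad\xi+\nu\sqrt{dr}\le\frac{ca}q.\tag{2}$$
Although $G$ has rank at most $r$, it approximates the gradient of the Schatten potential in every direction that the algorithm can move.

**Lemma 4.** Fix the current $M$. Let $R=\Sigma-M$, and suppose that $\Phi:=\|R\|_{S_{2q}}\ge a/4$. With probability $1-\beta'$,
$$|\langle G-R^{2q-1},M'-\Sigma\rangle|\le\Phi^{2q}/2\qquad\text{for all }M'\in\mathcal K .$$

*Proof.* Let $\zeta=1/1200$ and $f_j=d^{(q-j)/(2q)}\Phi^j$. Number this iteration's oracle calls $1,\dots,q$. Put $R_j=\Sigma_j-M$ and $P_{j,i}=R_j\cdots R_{i+1}$, with $P_{j,j}=I$. Then
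$$V_j=P_{j,0}V_0+\nu\sum_{i=1}^j\|V_{i-1}\|_F\,P_{j,i}Z_i .$$
By (2), we have $\|R_j-R\|_{S_{2q}}\le\zeta\Phi/q$ and $12q\nu\sqrt{2dr}\le\zeta\Phi$.

For $j\le q$, Hölder's inequality gives $\|A_1\cdots A_j\|_F\le d^{(q-j)/(2q)}\prod_i\|A_i\|_{S_{2q}}$. Expanding each $R_j$ around $R$, we obtain
$$\|R^j\|_F\le f_j,\qquad\|P_{j,i}\|_F\le2f_{j-i},\qquad\|P_{j,0}-R^j\|_F\le2\zeta f_j .$$
With probability $1-\beta'/2$, Fact 1(3) holds for all the products $R^jV_0$, $P_{j,i}Z_i$ and $(P_{j,0}-R^j)V_0$. On this event we claim that
$$\|V_j\|_F\le3\sqrt rf_j,\qquad\|V_j-R^jV_0\|_F\le5\zeta\sqrt rf_j .$$
The second bound implies the first, and is trivial for $j=0$. Since $f_{i-1}f_{j-i}\le\sqrt{2d}\,f_j/\Phi$, induction gives
$$\|V_j-R^jV_0\|_F\le4\zeta\sqrt rf_j+12q\nu r\sqrt{2d}\,f_j/\Phi\le5\zeta\sqrt rf_j .$$

Let $G^*=R^qV_0V_0^\top R^{q-1}/r$ and $H=M'-\Sigma$. Note that $f_qf_{q-1}\le\sqrt2\,\Phi^{2q-1}$ and $\|H\|\le8\Phi$. The claim gives $\|G-G^*\|_{S_1}\le25\zeta f_qf_{q-1}$, and hence $|\langle G-G^*,H\rangle|\le\Phi^{2q}/4$.

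It remains to compare $G^*$ with $R^{2q-1}$. Let $v_i$ and $w_i$ be the Euclidean norms of the $i$-th rows of $R^q$ and $R^{q-1}$. By Fact 1(2), with probability $1-\beta'/2$, every entry of $G^*-R^{2q-1}$ is bounded by $C\sqrt{\log(d/\beta')/r}\,v_iw_j$. Moreover,
$$\sum_{ij}|H_{ij}|v_iw_j\le\|H\|_{\rm row}\|v\|_2\|w\|_2\le2Lf_qf_{q-1}.$$
By (2), $|\langle G^*-R^{2q-1},H\rangle|\le\Phi^{2q}/4$. ∎

**Proposition 1.** Under these assumptions, Algorithm 2 returns $M$ with $\|M-\Sigma\|\le a/2$, with probability $1-12000q\beta'$.

*Proof.* Suppose the conclusion of Lemma 4 holds in every iteration with $\Phi\ge a/4$. In such an iteration, let $H=M^+-M$. Since $\langle G,M^+-\Sigma\rangle\ge0$,
$$\langle R^{2q-1},H\rangle=\Phi^{2q}+\langle R^{2q-1},M^+-\Sigma\rangle\ge\Phi^{2q}/2 .$$
Also $\|H\|_{S_{2q}}\le2\sqrt2a\le12\Phi$. Expand the new potential, and bound the terms with at least two factors of $H$ by Hölder's inequality:
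$$\operatorname{Tr}(R-sH)^{2q}\le\Phi^{2q}\left(1-qs+(24qs)^2\right)=\Phi^{2q}\left(1-\tfrac1{2304}\right).$$
Initially $\Phi\le2\sqrt2a$, so $\Phi$ falls below $a/4$ within $12000q$ iterations. An iteration that starts below $a/4$ increases $\Phi$ by at most $2\sqrt2as<a/4$. Thus $\Phi\le a/2$ from then on. ∎

We now assemble the algorithm.

**Theorem 1.** For $k\le\sqrt d$ and every $m\ge0$, Problem 1 can be solved under Model 1 with
$$n=\widetilde O\left(\frac{k^2}{\alpha^2}+\frac{\sqrt{dk\,r_m}}{\alpha\epsilon}\right).$$
The algorithm uses matrix arithmetic and polylogarithmically many semidefinite programs.

*Proof.* Let $\lambda=C\sqrt{\log(4d/\beta)/m}$. Form $\Sigma^{\rm pub}$ from the public second moment matrix by zeroing all entries of magnitude at most $\lambda$. By Fact 1, with probability $1-\beta/2$ we have $\|\Sigma^{\rm pub}-\Sigma\|_{\rm row}\le L_0:=2k\lambda$. If $m<\log(4d/\beta)$, take $L_0=\infty$ instead.

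We run one phase for each $a\in\{1,\frac12,\frac14,\dots\}$ with $a>\alpha$. A phase starts from a matrix $M_0$ with $\|M_0-\Sigma\|\le a$, initially $M_0=0$. Let $M_1$ keep the $k$ entries of largest magnitude in each row of $M_0$. Each row of $M_1$ is a best $k$-sparse approximation to that of $M_0$, so it is within $2a$ of the row of $\Sigma$ in $\ell_2$. The difference is $2k$-sparse, so $\Sigma$ belongs to
$$\mathcal K=\left\{M=M^\top:\ \|M-M_0\|\le a,\ \ \|M-M_1\|_{\rm row}\le3\sqrt k\,a,\ \ \|M-\Sigma^{\rm pub}\|_{\rm row}\le L_0\right\}.$$
The phase replaces $M_0$ by $\mathsf{Refine}(\mathcal K)$. The first condition in (2) holds in every phase with
$$r=\widetilde O(\min\{k,1+L_0^2/\alpha^2\})=\widetilde O(r_m).$$

There are $O(q^2\log(2/\alpha))$ oracle calls. We answer each by running Algorithm 1 on $V/\|V\|_F$ with a fresh batch of $N$ private samples, and rescaling. We abort if $\mathcal K$ is empty or a call returns $\perp$. Each private sample enters only one call, so privacy follows from Lemma 2.

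Take $\tau=c\alpha/(4kq)$ and $\xi=2k\tau$, with $c$ as in (2), and take $\beta'=\beta/(Cq^2\log(2/\alpha))$. The requirements of Lemma 3, (1) and (2) are met by the three respective terms of
$$N=\widetilde O\left(\frac{k^2}{\alpha^2}+\frac{k^{3/2}}{\alpha\epsilon}+\frac{\sqrt{dkr}}{\alpha\epsilon}\right).$$
The last term dominates the middle one because $k\le\sqrt d$.

For accuracy, consider an ideal run that uses Definition 1 with the same Gaussian matrices. Its $\Sigma_j$ is the matrix $\eta(S)$ of batch $j$ if that matrix is within $\xi$ of $\Sigma$, and is $\Sigma$ otherwise. Conditionally on all the data, this is a $(\xi,\nu)$-oracle, so by Proposition 1 each phase halves the error bound. The $j$-th query is independent of batch $j$. By Lemma 3, the real run therefore first departs from the ideal run at call $j$ with probability at most $\beta'$. A union bound finishes the proof. ∎

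## 4 Estimation with Public Data: Lower Bounds

In this section, $d$ is sufficiently large, $C\log d\le k\le d$, and $\delta\le\epsilon^2/(dk)$. We allow $n=0$. All hard instances are centered Gaussians with $\sigma^2=2$.

### 4.1 Fingerprinting with a hidden support

We spread a rank-$r$ signal over a random sparse support. The entries have size at most $t\approx\alpha\sqrt r/k$, which is too small for the public sample to locate when $r\approx r_m$. Their distribution is continuous down to zero, which prevents a private algorithm from cheaply revealing the support.

**Construction 1.** Let $D$ be the power of two in $(d/4,d/2]$, and let $p=k/(4d)$. Fix a power of two $r\le k/4$ and a scale $0<t\le c_0\sqrt r/k$, where $c_0\le1/100$ is a small constant.

Partition $[D]$ into $r$ sets $J_1,\dots,J_r$ of equal size. A *cell* is a set $u=\{i\}\times J_l$ with $i\in[D]$. Draw independent uniform $\theta_u\in[-\frac12,\frac12]$ for the $Dr$ cells.

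Given $\theta$, draw $B\in\mathbb R^{D\times D}$ with independent entries. For $e\in u$, the entry $B_e$ is zero with probability $1-p$, and otherwise has density
$$\frac{1+\theta_u\operatorname{sgn}(b)}{2t},\qquad b\in[-t,t].$$
Let $\Sigma_B=I_d+\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$, padding the second matrix with zeros. All samples are drawn from $P_B$, which is $\mathcal N(0,\Sigma_B)$ if $\|B\|<\frac12$ and $\mathcal N(0,I_d)$ otherwise.

Write $\bar B=\mathbb E[B\mid\theta]$, so that $\bar B_e=pt\theta_u/2$ for $e\in u$.

**Lemma 5.** With probability $1-d^{-2}$, the matrix $B$ is $(k-1)$-RCS, $\|B-\bar B\|\le Ct\sqrt k$, and $\|B\|\le\frac18$. On this event, $P_B$ satisfies Model 1 with $\sigma^2=2$.

*Proof.* The number of nonzero entries in a row or column is binomial with mean at most $k/8$, so the first claim follows from a Chernoff bound. The second follows from Fact 2 and $k\ge C\log d$.

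For the third, arrange $\theta$ as a $D\times r$ matrix $\Theta$. Fact 2 gives $\|\Theta\|\le C\sqrt d$, so $\|\bar B\|=\frac{pt}2\sqrt{D/r}\,\|\Theta\|\le Ckt/\sqrt r$. Since $t\sqrt k\le kt/\sqrt r\le c_0$, the claim holds for small $c_0$. ∎

We need three Gaussian estimates, which are proved in Appendix A. Fix a base point $B$. Let $\mathcal L_{e,b}(Y)$ be the likelihood ratio of the public sample when $b$ is added to the entry $B_e$. Let $\ell_e(x)$ be the derivative in $B_e$ of the log-density of one sample. Define
$$\phi_e=\frac1{2t}\int_{-t}^t\operatorname{sgn}(b)\,\mathcal L_{e,b}\,db,\qquad Q=\exp(16mt^2).$$

**Lemma 6.** If $\|B\|\le\frac13$, the following hold under $P_B$.

1. $\mathbb E\mathcal L_{e,b}^2\le Q$ for $|b|\le t$.
2. $\mathbb E(\sum_{e\in J}\phi_e)^2\le65(Q-1)|J|$ for every set $J$ of entries in one row.
3. $\mathbb E\ell_e=0$, and $\mathbb E(\sum_e\omega_e\ell_e)^2\le4\|\omega\|_F^2$ for every fixed $\omega$.

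The next proposition is the main step. In its second term, the public sample is discounted by the dimension.

**Proposition 2.** In Construction 1, let an $(\epsilon,\delta)$-DP algorithm output a value $h_u\in[-1,1]$ for each cell. Then
$$\frac1{Dr}\sum_u\mathbb E[\theta_uh_u]\le C\left(\frac{n\epsilon t}r\sqrt{\frac{kQ}d}+k\sqrt{\frac{Q-1}{dr}}+\frac1d\right).$$

*Proof.* Let $g_u(B,Y)$ be the mean of $h_u(X,Y)$ over $X\sim P_B^{\otimes n}$ and the algorithm's randomness, with $Y$ held fixed. On $\{\|B\|<\frac12\}$ it is smooth in $B$, with
$$\partial_eg_u(B,Y)=\sum_{a=1}^n\mathbb E[h_u(X,Y)\,\ell_e(x_a)].\tag{3}$$
Let $B^{e,b}$ be $B$ with entry $e$ reset to $b$. Write $\mathbb E_{e,b}$ for expectation over $Y\sim P_{B^{e,b}}^{\otimes m}$.

Let $\kappa_u=(\frac14-\theta_u^2)/2\in[0,\frac18]$. Integration by parts gives $\mathbb E[\theta_uf(\theta)]=\mathbb E[\kappa_u\,\partial f/\partial\theta_u]$ for smooth $f$. We apply this to $f=\mathbb E[h_u\mid\theta]$. For each $e\in u$, the law of $B_e$ is affine in $\theta_u$, with derivative $\frac p{2t}\operatorname{sgn}(b)\,db$. Hence
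$$\mathbb E[\theta_uh_u]=\sum_{e\in u}\frac p{2t}\,\mathbb E\left[\kappa_u\int_{-t}^t\operatorname{sgn}(b)\,\mathbb E_{e,b}\big[g_u(B^{e,b},Y)\big]\,db\right].\tag{4}$$

Let $\chi_e$ be the indicator of $\|B^{e,0}\|\le\frac14$. It does not depend on $B_e$, and it equals 1 on the event of Lemma 5. Inserting $\chi_e$ into (4) therefore changes the sum by at most $pDd^{-2}\le1/d$. When $\chi_e=1$, every $B^{e,b}$ with $|b|\le t$ has norm at most $\frac13$, and we split
$$g_u(B^{e,b},Y)=g_u(B^{e,0},Y)+\int_0^b\partial_eg_u(B^{e,s},Y)\,ds.\tag{5}$$
We bound the contributions of the two terms to (4) separately.

**The public term.** The first term of (5) contributes
$$\sum_{e\in u}p\,\mathbb E\Big[\kappa_u\chi_e\,\mathbb E_{e,0}\big[g_u(B^{e,0},Y)\,\phi_e\big]\Big],$$
where $\phi_e$ has base point $B^{e,0}$. The $e$-th integrand does not depend on $B_e$. Given $\theta$ and the other entries, $B_e=0$ with probability $1-p$. So the contribution equals
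$$\frac p{1-p}\,\mathbb E\Big[\kappa_u\,\mathbf 1\{\|B\|\le\tfrac14\}\,g_u(B,Y)\sum_{e\in u:\,B_e=0}\phi_e\Big].$$
This expectation is under the law of Construction 1, and all the $\phi_e$ now have the same base point $B$. Since $|g_u|\le1$, Lemma 6(2) bounds it by
$$Cp\sqrt{(Q-1)D/r}\le Ck\sqrt{(Q-1)/(dr)}.$$

**The private term.** Let $I(s)$ be the interval with endpoints $s$ and $t\operatorname{sgn}(s)$. In the second term, exchange the integrals over $b$ and $s$, and change the law of $Y$. The contribution of entry $e$ becomes
$$\frac p{2t}\,\mathbb E\left[\kappa_u\chi_e\int_{-t}^t\int_{I(s)}\mathbb E_{e,s}\big[\partial_eg_u(B^{e,s},Y)\,\mathcal L_{e,b-s}\big]\,db\,ds\right],$$
with base point $B^{e,s}$. Away from zero, $B_e$ has density $\frac p{2t}(1+\theta_u\operatorname{sgn}s)$. So this contribution equals $\mathbb E[\omega_e\,\partial_eg_u(B,Y)]$, where
$$\omega_e=\frac{\kappa_u\chi_e\mathbf 1\{B_e\ne0\}}{1+\theta_u\operatorname{sgn}B_e}\int_{I(B_e)}\mathcal L_{e,b-B_e}(Y)\,db .$$
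The matrix $\omega$ depends only on $(\theta,B,Y)$, and it vanishes unless $\|B\|\le\frac13$. Let $K$ be the number of nonzero entries of $B$. Then $\mathbb EK\le dk$, and Lemma 6(1) gives $\mathbb E\|\omega\|_F^2\le dk\,t^2Q$.

Now condition on $(\theta,B,Y)$, and write $u(e)$ for the cell containing $e$. By (3),
$$\sum_e\omega_e\,\partial_eg_{u(e)}=\sum_{a=1}^n\mathbb EZ_a,\qquad Z_a:=\sum_e\omega_e\,h_{u(e)}(X,Y)\,\ell_e(x_a).$$
Define $Z_a'$ in the same way, except that the algorithm receives a fresh sample in place of $x_a$. Its output is then independent of $x_a$, so Lemma 6(3) gives $\mathbb EZ_a'=0$ and $\mathbb E(Z_a')^2\le4\|\omega\|_F^2$. Since $\omega$ has at most $K$ nonzero entries, Cauchy–Schwarz gives $\mathbb EZ_a^2\le4K\|\omega\|_F^2$.

Applying Fact 4 conditionally on all samples, and then Jensen's inequality, we get
$$\mathbb EZ_a\le C(\epsilon+\sqrt{\delta K})\|\omega\|_F .$$
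Finally, average over $(\theta,B,Y)$, using Cauchy–Schwarz and $\delta\,\mathbb EK\le\epsilon^2$. The private terms of all cells sum to at most $Cn\epsilon t\sqrt{dkQ}$. Dividing by $Dr$ completes the proof. ∎

An accurate algorithm must have large correlation with $\theta$. This turns Proposition 2 into a sample size bound.

**Lemma 7.** Suppose $k^2(Q-1)\le c_1dr$ for a small constant $c_1$. Let $\hat\theta$ be a random vector whose signs are the output of an $(\epsilon,\delta)$-DP algorithm. If $\frac1{Dr}\|\hat\theta-\theta\|_1\le\frac1{100}$ with probability at least $0.65$, then
$$n\ge\frac{cr}{\epsilon t}\sqrt{\frac d{kQ}}.$$

*Proof.* Let $h_u=\operatorname{sgn}\hat\theta_u$. We always have $\theta_uh_u\ge-|\theta_u|$ and $\theta_uh_u\ge|\theta_u|-2|\hat\theta_u-\theta_u|$. As $d\to\infty$, the average of the $|\theta_u|$ converges to $\frac14$ in $L^1$. Thus
$$\frac1{Dr}\sum_u\mathbb E[\theta_uh_u]\ge\frac{0.65-0.35}4-0.02-o(1)\ge\frac1{20}.$$
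The last two terms in Proposition 2 contribute at most $\frac1{40}$, so the first contributes at least $\frac1{40}$. ∎

### 4.2 Covariance lower bound

**Theorem 2.** Let $C\log d\le k\le d$, $\alpha\le c$ and $\delta\le\epsilon^2/(dk)$, and suppose that
$$m\le\frac{ck^2}{\alpha^2}\log\left(1+\frac d{k^2}\right).$$
Any algorithm that solves Problem 1 under Model 1 with $\beta=\frac13$ satisfies
$$n\ge c\,\frac{\sqrt{dk\,r_m}}{\alpha\epsilon}\exp\left(-\frac{Cm\alpha^2}{k^2}\right).$$

*Proof.* Let $A=12800$, and let $c_2$ be a small constant. Consider any power of two $r\le c_2k$, and set $t=A\alpha\sqrt r/k$. This is allowed in Construction 1 because $\alpha$ is small.

We first recover $\theta$. Let $\widehat B$ be the block of $\widehat\Sigma$ that estimates $B$, and define
$$\lambda=\frac{ptD}{2r}\ge\frac{A\alpha}{32\sqrt r},\qquad\tilde\theta_u=\frac1\lambda\sum_{e\in u}B_e,\qquad\hat\theta_u=\frac1\lambda\sum_{e\in u}\widehat B_e .$$
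Given $\theta$, the variable $\tilde\theta_u$ has mean $\theta_u$ and variance at most $pt^2D/(r\lambda^2)\le64r/k$. For small $c_2$, Markov's inequality gives $\frac1{Dr}\|\tilde\theta-\theta\|_1\le\frac1{200}$ with probability $0.99$.

When the algorithm succeeds, $\|\widehat B-B\|\le2\alpha$, and therefore
$$\|\hat\theta-\tilde\theta\|_2^2=\lambda^{-2}\sum_{l}\|(\widehat B-B)\mathbf 1_{J_l}\|_2^2\le\frac{4\alpha^2D}{\lambda^2}.$$
It follows that $\frac1{Dr}\|\hat\theta-\tilde\theta\|_1\le64/A=\frac1{200}$. By Lemma 5, both bounds hold with probability at least $\frac23-0.01-d^{-2}\ge0.65$. Lemma 7 now gives
$$n\ge\frac{c\sqrt{dkr}}{\alpha\epsilon\sqrt Q}\qquad\text{provided that}\quad k^2(Q-1)\le c_1dr.\tag{6}$$

It remains to choose $r$. Let it be the largest power of two not exceeding $\max\{1,c_2r_m\}$. Write $x=m\alpha^2/k^2$, so that $Q=\exp(16A^2xr)$ and $xr\le1+x$. We check the proviso in (6) in two cases.

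If $x\le1$, then $Q-1\le Cxr$, and the hypothesis on $m$ gives $x\le cd/k^2$. If $x>1$, then $r=1$, and Bernoulli's inequality gives
$$Q-1\le(1+d/k^2)^{16A^2c}-1\le16A^2c\,d/k^2 .$$
In both cases the proviso holds for small $c$. Substituting $r\ge c_2r_m/2$ and $Q\le\exp(16A^2(1+x))$ into (6) proves the theorem. ∎

The next two corollaries assume $C\log d\le k\le\sqrt d$, $\alpha\le c$, $\beta=\frac13$ and $0<\delta\le\epsilon^2/(dk)$.

**Corollary 1.** For $m\le ck^2/\alpha^2$, the optimal number of private samples for Problem 1 is
$$\widetilde\Theta\left(\frac{k^2}{\alpha^2}+\frac{\sqrt{dk\,r_m}}{\alpha\epsilon}\right).$$

*Proof.* Given Theorems 1 and 2, only the lower bound $k^2/\alpha^2$ remains. Regard all $n+m$ samples as public. Theorem 2 rules out algorithms that use no private samples, so $n+m$ must violate its hypothesis. Thus $n+m=\Omega(k^2/\alpha^2)$, and the claim follows for small $c$. ∎

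**Corollary 2.** Let $m=0$, and suppose that $\|\Sigma\|_{\rm row}\le L\sigma^2$ for a known $L\ge1$. The optimal sample size for Problem 1 is
$$\widetilde\Theta\left(\frac{k^2}{\alpha^2}+\frac{\sqrt{dk}}{\alpha\epsilon}\min\left\{\sqrt k,\frac L\alpha\right\}\right).$$

*Proof.* For the upper bound, use $\Sigma^{\rm pub}=0$ and $L_0=L$ in the proof of Theorem 1.

For the lower bound, let $r$ be the largest power of two not exceeding $\min\{c_2k,L^2/(A\alpha)^2\}$. On the event of Lemma 5, $\|\Sigma_B\|_{\rm row}\le1+kt\le2L$. So (6) applies with $Q=1$ and gives the second term. The first term follows from (6) with $r=1$, by regarding all samples as public. ∎

### 4.3 PCA lower bound

When $r=1$, the leading eigenvector already determines the signs of $\theta$.

**Theorem 3.** Let $C\log d\le k\le d$, $\gamma,\Delta\le c$ and $\delta\le\epsilon^2/(dk)$, and suppose that $m\le ck^2\gamma^{-2}\log(1+d/k^2)$. Consider an algorithm that solves Problem 2 with $\beta=\frac13$ for all centered Gaussians whose covariance is $k$-RCS with spectrum in $[\frac78,\frac98]$. Then
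$$n\ge c\,\frac{\sqrt{dk}}{\gamma\epsilon}\exp\left(-\frac{Cm\gamma^2}{k^2}\right).$$

*Proof.* Use Construction 1 with $r=1$ and $t=A\gamma/k$, where $A=12800$. With probability $1-o(1)$, the event of Lemma 5 holds and $\|\theta\|_2\ge\sqrt D/4$. Assume both.

The matrix $\bar B=\frac{pt}2\theta\mathbf 1^\top$ has a single nonzero singular value $\lambda\ge kt/128=100\gamma$. So $\Sigma_{\bar B}$ has eigengap $\lambda$ and leading eigenvector
$$v=\frac1{\sqrt2}\left(\frac\theta{\|\theta\|_2},\ \frac{\mathbf 1}{\sqrt D},\ 0\right).$$
By Lemma 5, $\|\Sigma_B-\Sigma_{\bar B}\|\le C\lambda/\sqrt k$. Weyl's inequality shows that $\Sigma_B$ has relative gap at least $\lambda/4\ge\gamma$. The Davis–Kahan theorem puts its leading eigenvector within $O(k^{-1/2})$ of $\pm v$.

When the algorithm succeeds, $\hat v$ is therefore within $\sqrt{2\Delta}+O(k^{-1/2})\le\frac1{100}$ of $\pm v$. Orient $\hat v$ so that its second block has nonnegative sum. Then $\|\hat v-v\|_2\le\frac1{100}$.

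Let $\hat\theta$ be $\sqrt2\|\theta\|_2$ times the first block of $\hat v$. Its signs depend only on $\hat v$, and $\frac1D\|\hat\theta-\theta\|_1\le\frac1{100}$. As in Theorem 2, Bernoulli's inequality gives $k^2(Q-1)\le c_1d$. Lemma 7 completes the proof. ∎

## References

- [ABM19] N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. arXiv:1910.11519.
- [AK07] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.
- [BCM+20] R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman, Z. S. Wu. Private query release assisted by public data. arXiv:2004.10941.
- [BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- [BKS22] A. Bie, G. Kamath, V. Singhal. Private estimation with public data. arXiv:2208.07984.
- [BL08] P. Bickel, E. Levina. Covariance regularization by thresholding. Ann. Statist., 2008.
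- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [BvH16] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab., 2016.
- [CWZ23] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. 2023.
- [CZ12] T. T. Cai, H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. Ann. Statist., 2012.
- [DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [HP14] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS 2014.
- [KPST26] S. Kumar, S. Pandey, P. Sarkar, K. Tian. On the curse of dimensionality in private sparse covariance estimation and PCA. arXiv:2606.21951.
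- [Nar24] S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.
- [PH24] V. Portella, N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.
- [STU25] A. Setlur, P. Thaker, J. Ullman. Lower bounds for public-private learning under distribution shift. arXiv:2507.17895.
- [TCK+22] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML 2022.
- [UMB+24] E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: power and limitations. arXiv:2403.03856.
- [Wai19] M. Wainwright. *High-Dimensional Statistics.* Cambridge University Press, 2019.
- [Zha26] Z. Zhang. Improved private sparse covariance estimation with multiscale threshold tests. arXiv:2609.22783.

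## A Deferred Proofs from Section 4

*Proof of Lemma 6.* Let $\Omega=\Sigma_B^{-1}$, so that $\|\Omega\|\le2$. Identify each entry $e$ of $B$ with its pair of coordinates in $\mathbb R^d$.

Consider two symmetric perturbations $H_1,H_2$ of $\Sigma_B$, each of norm at most $\frac1{100}$. A Gaussian integral shows that the product of their one-sample likelihood ratios has mean $\det(I-\Omega H_1\Omega H_2)^{-1/2}$.

We apply this to the perturbations that add $b$ to entry $e$ and $b'$ to entry $f$, where $|b|,|b'|\le t$. Let $W$ be the $2\times2$ submatrix of $\Omega$ with rows $e$ and columns $f$, and let $\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The determinant reduces to $\det(I_2-bb'\,\Pi W\Pi W^\top)=1-z$, where
$$z=2bb'w_{ef}-(bb'\det W)^2,\qquad w_{ef}=W_{11}W_{22}+W_{12}W_{21}.$$
Hence $\mathbb E[\mathcal L_{e,b}\mathcal L_{f,b'}]=\exp(my)$, with $y=-\frac12\log(1-z)$.

Let $\pi_{ef}=|W_{11}W_{22}|+|W_{12}W_{21}|\le8$, which bounds both $|w_{ef}|$ and $|\det W|$. Since $t\le\frac1{100}$, Taylor expansion gives
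$$|y-bb'w_{ef}|\le3t^4\pi_{ef}^2,\qquad|y|\le2t^2\pi_{ef}\le16t^2 .$$
The second bound proves Item 1.

For Item 2, note that $|my|\le(\pi_{ef}/8)\log Q$. Comparing power series gives $|\exp(my)-1-my|\le(\pi_{ef}/8)^2(Q-1)$. Using $16mt^2\le Q-1$, we conclude that
$$|\exp(my)-1-mbb'w_{ef}|\le(Q-1)\pi_{ef}^2 .$$
Averaging against $\operatorname{sgn}(b)\operatorname{sgn}(b')$ removes the constant term, so
$$\mathbb E[\phi_e\phi_f]\le\frac{mt^2}4w_{ef}+(Q-1)\pi_{ef}^2 .$$
The entries in $J$ share a row coordinate $i$, so we may identify $J$ with its set of column coordinates. For nonempty $J$,
$$\sum_{e,f\in J}w_{ef}=\Omega_{ii}\,\mathbf 1_J^\top\Omega\mathbf 1_J+(\Omega\mathbf 1_J)_i^2\le8|J|,$$
$$\sum_{e,f\in J}\pi_{ef}^2\le2\Omega_{ii}^2\sum_{j,j'\in J}\Omega_{jj'}^2+2\Big(\sum_{j\in J}\Omega_{ij}^2\Big)^2\le64|J|.$$
Summing over $e,f\in J$ proves Item 2.

For Item 3, let $H=\begin{pmatrix}0&\omega\\\omega^\top&0\end{pmatrix}$, padded with zeros. Then
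$$\sum_e\omega_e\ell_e(x)=\tfrac12\left(x^\top\Omega H\Omega x-\operatorname{Tr}(\Omega H)\right).$$
This has mean zero and variance $\frac12\|\Omega^{1/2}H\Omega^{1/2}\|_F^2\le4\|\omega\|_F^2$. ∎
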